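# Recognizing the Subsets Classifiable With Two-Layered Perceptrons Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of deciding whether a given subset of $\mathbb R^N$ can be classified exactly by a two-layered perceptron with hard-limiting nodes. The problem is EXPTIME-complete, so it has no polynomial-time algorithm, whether or not P = NP. This holds already for unions of axis-parallel boxes, and for the intersection of two subsets that are themselves given by two-layered perceptrons. In fixed dimension $N$, the time needed for inputs of length $s$ is $s^{\Theta(N)}$, again without any unproved hypothesis. The results remain true if sets of measure zero are ignored.

Key words: classification, multi-layered perceptrons, computational complexity, lower bounds

## 1 Introduction

Three-layered perceptrons classify exactly the subsets of $\mathbb R^N$ with piecewise linear boundaries [18], and two-layered perceptrons classify fewer. Zwietering, Aarts and Wessels [19] asked how the difference can be characterized. They gave a necessary condition, which forbids a certain pattern in two small balls. They also gave a sufficient condition, based on the fact that the intersection of a classifiable subset with a polyhedron is classifiable. Neither condition is both necessary and sufficient.

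Gibson and Cowan [6] obtained a similar necessary condition. Gibson [5] characterized the classifiable bounded planar subsets in general position, and Sweatman, Gibson and Mulgrew [15] continued this work in higher dimensions. Brightwell, Kenyon and Paugam-Moisy [3] found a non-local obstruction, the critical cycle. Mayoraz [13] proved that recognizing the classifiable subsets is NP-hard, which is the strongest earlier lower bound known to us. The more recent results of Khalife, Cheng and Basu [11] concern networks with a linear output node.

NP-hardness leaves room for a characterization by small forbidden configurations, or by short decompositions. We show that recognition is EXPTIME-complete, which excludes both unless NP = EXPTIME. The full difficulty appears one step beyond the sufficient condition of [19], when the polyhedron is replaced by a second classifiable subset.

Other questions about networks, such as equivalence [17], minimization of the number of nodes [12] and training [2], are known to be hard for coNP, NP or $\exists\mathbb R$. Such results imply intractability only under unproved hypotheses. Our bounds on running time are unconditional. They arise because the hidden nodes of the unknown perceptron need not lie along the boundary of the subset. A subset with a short description can force exponentially many groups of these nodes into existence, and impose linear inequalities on their total weights.

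Section 2 fixes the notation and quotes the results we use. Section 3 proves the lower bounds, which are our main contribution, and then an upper bound showing that they have the right order. Section 4 discusses consequences. The lemmas are proved in the appendix.

## 2 Preliminaries

Let $\Theta(\lambda)=1$ for $\lambda\ge0$ and $\Theta(\lambda)=0$ otherwise. Let $\mathcal F_N$ be the linear span of the functions $x\mapsto\Theta(a\cdot x+b)$ on $\mathbb R^N$. The subsets classifiable with a two-layered perceptron (2-LP) form the collection
$$C_2=\{\{x\mid F(x)\ge0\}\mid F\in\mathcal F_N\}.$$
Let $\hat C_2$ consist of the subsets that differ from a member of $C_2$ by a set of measure zero. We write $V^*$ for the complement of $V$. Both collections are closed under complements, since each $F$ takes finitely many values.

A function is *additive* if it is an integer combination of $1$ and functions $\Theta(x_i-j)$ with $j\in\mathbb Z$. The corresponding 2-LP is called *axis-parallel*. A *box* is a product of intervals, bounded or not.

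The problem RECOGNITION asks whether a given $V\subseteq\mathbb R^N$ belongs to $C_2$. The subset is given by a multi-layered perceptron, or as a union of intersections of open and closed half-spaces. The coefficients are rational, and $s$ denotes the length of the input in bits. No restriction is placed on the 2-LP that is sought. Running times refer to deterministic multitape Turing machines, and EXPTIME is the class of languages decidable in time $2^{s^{O(1)}}$.

We rely on three known facts.

**Proposition 1** [9] *Every continuous function on a compact subset of $\mathbb R^N$ is a uniform limit there of functions in $\mathcal F_N$.*

**Proposition 2** [7, 8] *For each integer $h\ge3$, some language can be decided in time $O(m^h)$ on inputs of length $m$, but not in time $O(m^{h-1})$. A language decidable in time $T(m)\ge m$ is decidable by a one-tape machine in time $O(T(m)^2)$.*

**Proposition 3** [16] *For every random vector $g$ in a Euclidean space, the function $x\mapsto\mathbb E\operatorname{sgn}(g\cdot x)$ is a uniform limit of finite averages of functions $x\mapsto\operatorname{sgn}(a\cdot x)$.*

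## 3 Main results

**Theorem 1**

*(i) RECOGNITION is EXPTIME-complete under polynomial-time many-one reductions. It remains so if $V$ is given as a union of boxes. It also remains so if $V$ is bounded and given as $V_1\cap V_2$, with $V_1$ and $V_2$ given by axis-parallel 2-LPs.*

*(ii) RECOGNITION can be solved in time $s^{O(N)}$. For each fixed $N\ge100$ it cannot be solved in time $O(s^{N/20-4})$, even for intersections of two subsets given by axis-parallel 2-LPs.*

*Both statements also hold with $\hat C_2$ in place of $C_2$.*

Section 3.1 converts linear inequalities into subsets, and Section 3.2 gives these subsets short descriptions. Section 3.3 derives the lower bounds. The upper bound is proved independently in Section 3.4.

### 3.1 A subset that encodes linear inequalities

Fix integers $k,L\ge1$ and $n\ge2$. An *address* is an integer vector $u=(u_0,\dots,u_k)$ with $0\le u_0<L$ and $0\le u_i<n$ for $i\ge1$. We identify it with the pair formed by its *label* $u_0$ and its *index* $\sum_{i\ge1}u_in^{i-1}$. To $u$ we assign the cube
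$$Q(u)=\prod_{i=0}^k[3u_i,3u_i+2),$$
whose centre we denote by $\bar u$. These cubes have disjoint closures.

For $x\in\mathbb R^{k+1}$ and each possible value $a$ of $u_i$, put
$$\sigma_i(x)=\begin{cases}-(-1)^a&\text{if }x_i\in[3a,3a+1),\\ \phantom{-}(-1)^a&\text{if }x_i\in[3a+1,3a+2).\end{cases}$$
Any other value of $x_i$ is called *inadmissible*, and gives $\sigma_i(x)=0$. Let $Q^\pm(u)$ be the part of $Q(u)$ on which all $\sigma_i$ equal $\pm1$. These are two opposite unit cubes with a corner at $\bar u$.

Now let $N=5(k+1)$, and write $x\in\mathbb R^N$ in five blocks $x^1,\dots,x^5\in\mathbb R^{k+1}$. A *constraint* is a tuple $g=(\kappa,\delta,u^1,\dots,u^5)$, where $\kappa\in\{0,1\}$, $\delta\in\{-1,1\}$ and the $u^b$ are addresses. Its cube is $Q_g=Q(u^1)\times\dots\times Q(u^5)$. A *system* is a set $\mathcal G$ of constraints, no two of which have the same $u^4$ or the same $u^5$.

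Put $\xi_b=\sigma_0(x^b)$ and define
$$D_b=\sum_{i=1}^k\bigl(\xi_b-\sigma_i(x^b)\bigr),\qquad D=\sum_{b=1}^5(2k+1)^bD_b,$$
$$A_1=\xi_1+\xi_4+\kappa(\xi_3-1),\qquad A_2=\xi_2+\xi_3+\xi_4-1,\qquad A_3=1-2\xi_3-\xi_4-\xi_5,$$
$$H_{\kappa,\delta}=1000D+100A_1+10A_2+\delta A_3.$$
Since $|D_b|\le2k$, the sign of $D$ is that of the last nonzero $D_b$. For $x\in Q_g$ we therefore have $D=0$ exactly when $x^b\in Q^{\xi_b}(u^b)$ for all $b$.

On $Q_g$ the numbers $A_1,A_2$ are even and at most $4$ in absolute value, while $A_3$ is odd and $|A_3|\le5$. So $H_{\kappa,\delta}$ is nonzero there, and has the sign of the first nonzero entry of $(D,A_1,A_2,\delta A_3)$. The subset associated with $\mathcal G$ is
$$V(\mathcal G)=\bigcup_{g\in\mathcal G}\{x\in Q_g\mid H_{\kappa,\delta}(x)>0\}.$$

The next theorem develops the mechanism behind the critical cycles of [3]. There, weights of single lines are compared at the points where they meet. Here we compare total weights of all hyperplanes through an affine subspace, and also sums of two such totals.

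**Theorem 2** *Let $\mathcal G$ be a system.*

*(i) If $V(\mathcal G)\in\hat C_2$, there are real numbers $q(u)$, $p(u,v)$, $z(u)$ such that*
$$\delta\bigl(\kappa q(u^1)+p(u^1,u^2)-z(u^3)\bigr)>0\quad\text{for all }g\in\mathcal G.\tag{1}$$

*(ii) If there are real numbers $q(u)\in[99,101]$, $p(u)\in[9,11]$, $z(u)$ such that*
$$0<\delta\bigl(\kappa q(u^1)+p(u^2)-z(u^3)\bigr)\le1\quad\text{for all }g\in\mathcal G,\tag{2}$$
*then $V(\mathcal G)\in C_2$.*

**Proof** (i) Near the centre of $Q_g$, a 2-LP behaves like an affine function of $\xi$, provided the five blocks are displaced on widely different scales. Two orderings of the scales give the following lemma.

**Lemma 1** *If $V(\mathcal G)\in\hat C_2$, there are numbers $q(u)$, $p(u,v)$, $z(u)$ with the following property. For each $g\in\mathcal G$ there are affine functions $\Lambda,\Lambda'$ of $\xi\in\{-1,1\}^5$, with a common constant term $t$, such that*

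- *the coefficients of $\xi_1$ and $\xi_2$ in $\Lambda$ are $q(u^1)$ and $p(u^1,u^2)$;*
- *the coefficient of $\xi_3$ in $\Lambda'$ is $z(u^3)$;*
- *each of $\Lambda,\Lambda'$ is nonnegative exactly when $100A_1+10A_2+\delta A_3>0$.*

Fix $g$. For $\rho=\pm1$ consider
$$\xi^\rho=\begin{cases}(1,1,\rho,-\rho,-\rho)&\text{if }\kappa=1,\\(\rho,1,\rho,-\rho,-\rho)&\text{if }\kappa=0,\end{cases}\qquad\quad\zeta^\rho=(\rho,\rho,1,-\rho,\rho).$$
Substitution gives $(A_1,A_2,A_3)=(0,0,1)$ at $\xi^\rho$ and $(0,0,-1)$ at $\zeta^\rho$. The averages over $\rho$ of $\Lambda(\xi^\rho)$ and of $\Lambda'(\zeta^\rho)$ are
$$t+\kappa q(u^1)+p(u^1,u^2)\qquad\text{and}\qquad t+z(u^3).$$
If $\delta=1$, the first is nonnegative and the second negative. If $\delta=-1$, the reverse holds. This proves (1).

(ii) We need hidden nodes that act at one address only.

**Lemma 2** *For every address $u$ and $\varepsilon>0$, some $\phi_u\in\mathcal F_{k+1}$ is within $\varepsilon$ of $\pm1$ on $Q^\pm(u)$, and within $\varepsilon$ of $0$ on $Q(v)$ for all $v\ne u$.*

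Put $w_1=q$, $w_2=p$ and $w_3=z$. For $g\in\mathcal G$ let $\Delta=\kappa q(u^1)+p(u^2)-z(u^3)$ and
$$w_4(u^4)=q(u^1)+p(u^2)-\tfrac12\Delta,\qquad w_5(u^5)=-\tfrac12\Delta,\qquad t_g=\tfrac12\Delta-\kappa q(u^1)-p(u^2).$$
This is consistent because each of $u^4,u^5$ determines $g$. The remaining values of $w_4,w_5$ are set to zero. Then
$$t_g+\sum_{b=1}^5w_b(u^b)\xi_b=q(u^1)A_1+p(u^2)A_2+\tfrac12\Delta A_3.$$
By the assumed bounds, the right-hand side has the sign of the first nonzero entry of $(A_1,A_2,\delta A_3)$.

Let $F_1(x)=\sum_b\sum_uw_b(u)\phi_u(x^b)$. For small $\varepsilon$, the function $t_g+F_1$ has the sign of $H_{\kappa,\delta}$ on $Q_g\cap\{D=0\}$, for every $g$. For large $M$, the function $t_g+F_1+MD$ then has that sign on all of $Q_g$. It is bounded away from zero there, since it takes finitely many values.

By Proposition 1, some $F_0\in\mathcal F_N$ is as close as we wish to $t_g$ on each $Q_g$, and is less than $-\max|F_1+MD|$ on every other product of five address cubes. Let $E_0(x)$ be the number of inadmissible coordinates of $x$. For large $M'$, the function $F_0+F_1+MD-M'E_0\in\mathcal F_N$ is positive on $V(\mathcal G)$ and negative elsewhere. $\square$

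### 3.2 A short description for periodic systems

A *rule* on a finite set of *atoms* is a triple $(u;v,w)$ of atoms. Given a set of rules, a *trap* is a nonempty set $Z$ of atoms such that every $u\in Z$ has a rule $(u;v,w)$ with $v,w\in Z$.

In a *periodic rule set* of range $R$, the atoms are the pairs $(a,t)$ with $a$ in a finite set $\Gamma$ and $t\in\{0,\dots,R-1\}$. The rules are given by a list of *schemes*, each of the form
$$\bigl((a,t);(b,t+d),(c,t+e)\bigr),\qquad\alpha\le t\le\beta,$$
where $\alpha\le\beta$ and all indices lie in $\{0,\dots,R-1\}$. The *length* $\mu$ is $|\Gamma|$ plus the number of schemes.

**Theorem 3** *For a periodic rule set of range $R=n^k$ and length $\mu$, there is a bounded $V\subseteq\mathbb R^{5(k+1)}$ with the following properties.*

*(i) If there is no trap, then $V\in C_2$. If there is a trap, then $V\notin\hat C_2$.*

*(ii) $V=\{F_+\ge0\}\cap\{F_-\ge0\}$, where $F_\pm$ are additive, with $O(\mu+kn)$ terms and coefficients of $O(\log\mu+k\log n)$ bits.*

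*(iii) If $n=2$, then $V^*$ is a union of $O(\mu^2+\mu k)$ boxes.*

*The descriptions in (ii) and (iii) can be computed in time polynomial in $\mu,k,n$.*

**Proof** Use as labels the elements $a\in\Gamma$ and copies $a'$ of them. An atom $u=(a,t)$ is then an address, and so is $u'=(a',t)$. We list the first five entries $(\kappa,\delta,u^1,u^2,u^3)$ of the constraints. Each atom $u$ contributes
$$(0,1,u,u',u')\quad\text{and}\quad(1,-1,u,u',u).\tag{3}$$
Each rule $(u;v,w)$ of each scheme contributes
$$(0,-1,v,w,w')\quad\text{and}\quad(1,1,v,w,u),\tag{4}$$
and the same two with $v,w$ interchanged.

These tuples fall into *families* parametrized by $t\in[\alpha,\beta]$. There are four families for each scheme, and two for each $a\in\Gamma$, the latter with $[\alpha,\beta]=[0,R-1]$. Introduce a new label $\tau$ for each family, and complete its member $t$ by
$$u^4=(\tau,t-\alpha),\qquad u^5=(\tau,t+R-1-\beta).\tag{5}$$
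This gives a system $\mathcal G$ with $L=O(\mu)$. Let $V=V(\mathcal G)$.

(i) Traps are related to inequalities as follows.

**Lemma 3** *There is no trap if and only if some real function $y$ on the atoms satisfies $2y(u)<y(v)+y(w)$ for all rules $(u;v,w)$.*

Suppose $V\in\hat C_2$. For a rule $(u;v,w)$, applying (1) to (3) and (4) gives
$$q(u)+z(u')<q(u)+p(u,u')<z(u)<q(v)+p(v,w)<q(v)+z(w').$$
Add the same inequality with $v,w$ interchanged. Then $y(u)=q(u)+z(u')$ satisfies the condition of Lemma 3, so there is no trap.

Conversely, suppose there is no trap. Take $y$ from Lemma 3, scaled so that $|y|\le1/10$. Choose $0<\eta\le1/10$ with $3\eta<y(v)+y(w)-2y(u)$ for all rules, and put
$$q(u)=100+y(u),\qquad z(u')=10+y(u),\qquad z(u)=110+2y(u)+2\eta,$$
$$p(u')=z(u')+\eta,\qquad p(u)=z(u')-\eta.$$
Other values occur in no constraint and may be chosen freely. The middle expression in (2) equals $\eta$ for both tuples in (3) and for the first in (4). For the second in (4) it equals $y(v)+y(w)-2y(u)-3\eta\in(0,1]$. Hence $V\in C_2$ by Theorem 2.

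(ii) By (5), the conditions that $u^4$ has index at least $0$ and $u^5$ has index at most $R-1$ force $\alpha\le t\le\beta$. Thus five addresses belong to a constraint exactly when the label of $u^4$ is a family $\tau$ and
$$\operatorname{label}(u^b)=\lambda_b(\tau),\qquad\operatorname{index}(u^b)-\operatorname{index}(u^4)=d_b(\tau)\qquad(b=1,2,3,5).\tag{6}$$
Here the labels $\lambda_b(\tau)$ and the offsets $d_b(\tau)$, with $|d_b(\tau)|<R$, are read off from the family. If $\tau$ is not a family, set $\lambda_b(\tau)=-1$ and $d_b(\tau)=0$.

Regard the entries of the five addresses as functions of the corresponding coordinates of $x$, with value $0$ at inadmissible coordinates. Subtracting the two sides of each equation in (6) gives additive functions $E_1,\dots,E_8$. These and $E_0$ are less than $K=2R+L+N$ in absolute value. So the additive function
$$E=\sum_{i=0}^8K^iE_i$$
vanishes exactly on the union of the cubes $Q_g$.

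Let $\kappa(x)=1$ if the label of $x^3$ lies in $\Gamma$, and $\kappa(x)=0$ otherwise. Let $\delta(x)$ be the value of $\delta$ in the family named by the label of $x^4$, or $1$ if that label is not a family. On $Q_g$ these are the values belonging to $g$.

The two functions $H_\pm(x)=H_{\kappa(x),\pm1}(x)$ are additive, because $\kappa(x)(\xi_3-1)$ depends on one coordinate only. They are less than $M=2000(2k+1)^6$ in absolute value. Put
$$F_\pm=H_\pm+M\bigl(1\mp\delta(x)\bigr)\pm3ME.$$
Where $E\ne0$, one of $F_+,F_-$ is negative. On $Q_g$, one of them equals $H_{\kappa,\delta}$ and the other is positive. This proves the formula for $V$. The bounds on size and time follow by tabulating, coordinate by coordinate, the step functions that make up $F_\pm$.

(iii) This is the next lemma, and it is the reason for the factor $(-1)^a$ in $\sigma_i$.

**Lemma 4** *For $n=2$, one can compute in polynomial time a list of $O(\mu^2+\mu k)$ boxes whose union is $V^*$.* $\square$

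### 3.3 A lower bound for recognition

The following lemma is a periodic form of the standard encoding of a computation by Horn rules; see Jones and Laaser [10]. Dobkin, Lipton and Reiss [4] used Horn rules to prove the hardness of linear programming. Deriving polynomial lower bounds from the time hierarchy follows Adachi, Iwata and Kasai [1].

We normalize one-tape machines so that they start on cell 1, with the input in cells $1,\dots,m$, and never move to the left of that cell. They accept by halting in a special state on cell 1 after erasing it. This costs a constant factor in time.

**Lemma 5** *Fix such a machine. Suppose it halts within $T\ge m$ steps on a word of length $m\ge1$, and let $R\ge(T+3)^2$. With $O(m)$ arithmetic operations on numbers of $O(\log R)$ bits, one can construct a periodic rule set of range $R$ and length $O(m)$ that has a trap if and only if the word is accepted.*

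**Proof of the lower bounds in Theorem 1** (i) Take a language in EXPTIME. Its complement is decided by a one-tape machine in time $T=2^{m^{O(1)}}$. Choose $n=2$ and $k=\lceil2\log_2(T+3)\rceil$. Lemma 5 and Theorem 3 produce in polynomial time a subset $V$ that lies in $C_2$ if the word is in the language, and outside $\hat C_2$ otherwise. The same is true of $V^*$. The two required input formats are supplied by Theorem 3(ii) and (iii).

(ii) Fix $N\ge100$. Let $h=\lfloor(N-5)/20\rfloor\ge4$ and $k=4h$, so that $5(k+1)\le N$. The language of Proposition 2 is decided by a one-tape machine in time $T=O(m^{2h})$. If $n$ is a suitable constant multiple of $m$, then $n^k\ge(T+3)^2$.

Lemma 5 and Theorem 3(ii) now give an instance of length $s=O(m\log m)$. It is assembled from a bounded number of tables, each with $O(m)$ entries of $O(\log m)$ bits, so time $O(m^3)$ suffices. Add dummy coordinates to reach dimension $N$. This does not affect membership of $C_2$, nor, by Fubini's theorem, of $\hat C_2$.

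Since $N/20-4\le h-2$, an algorithm with the excluded running time would decide the language in time
$$O\bigl(m^3+(m\log m)^{h-2}\bigr)=O(m^{h-1}).$$
This contradicts Proposition 2. $\square$

The necessary condition of [19] inspects two small balls. Our construction shows that exponentially many may have to be inspected.

**Corollary 1** *For each $k\ge1$ there is a union $W\subseteq\mathbb R^{5(k+1)}$ of $O(k)$ boxes such that $W\notin\hat C_2$, although on the union of any $2^k-1$ open balls of diameter at most $1$ it coincides with a member of $C_2$.*

**Proof** Take $n=2$, $|\Gamma|=1$ and the $2^k$ rules $(t;t-1,t-1)$, with indices modulo $2^k$. Two schemes describe them, and the set of all atoms is a trap. Let $W=V^*$, with $V$ from Theorem 3.

Each ball meets at most one $Q_g$. So for some rule, the balls miss the cubes of all four of its constraints. Without that rule there is no trap. The proof of Theorem 3(i) shows that deleting these four constraints gives a system $\mathcal G'$ with $V(\mathcal G')\in C_2$. The complement of $V(\mathcal G')$ agrees with $W$ on the balls. $\square$

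### 3.4 A matching algorithm

**Theorem 4** *Membership of $C_2$ and of $\hat C_2$ can be decided in time $s^{O(N)}$.*

**Proof** Put $d=N+1$ and identify $\mathbb R^N$ with $\{x\in\mathbb R^d\mid x_d=1\}$. Let $\mathcal A$ consist of the $d$ coordinate forms and the nonzero linear forms obtained by homogenizing the half-spaces of the input. A *flat* is an intersection of kernels of forms in $\mathcal A$; this includes $\{0\}$ and $\mathbb R^d$. Let $\mathcal A_X$ be the set of forms in $\mathcal A$ that vanish on the flat $X$.

If $X\subset Y$ are flats with $\dim Y=\dim X+1$, each of the two components $P,-P$ of $Y\setminus X$ is a *step* from $X$ to $Y$. A *flag* from $X_0$ to $X_r$ is a sequence $P_1,\dots,P_r$, possibly empty, in which $P_i$ is a step from $X_{i-1}$ to $X_i$.

A flag assigns to each $a\in\mathcal A_{X_0}$ the sign of $a$ on the first step on which it does not vanish, or $0$ if there is no such step. The flag *leads to* $x$ if these signs agree with those of the numbers $a(x)$. In particular, for $y_i\in P_i$ and small $\varepsilon>0$, it leads to
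$$x=\varepsilon y_1+\varepsilon^2y_2+\dots+\varepsilon^ry_r.\tag{7}$$

Let $\chi=1$ on $V$ and $\chi=-1$ on $V^*$. Introduce unknowns $e(X)$ for the flats and $c(P)=-c(-P)$ for the steps. For every flag from $\{0\}$ that leads to a point $x\in\mathbb R^N$, impose
$$\chi(x)\Bigl(e(X_r)+\sum_{i=1}^rc(P_i)\Bigr)\ge1.\tag{8}$$
These are the flags that give $x_d$ a positive sign, and $\chi(x)$ can be computed from the signs that the flag assigns.

**Lemma 6** *$V\in C_2$ if and only if (8) is solvable. Moreover, $V\in\hat C_2$ if and only if the inequalities (8) with $X_r=\mathbb R^d$ are solvable.*

A flag from $\{0\}$ is determined by $r$, by $r$ signs, and by $d$ forms that successively cut $\mathbb R^d$ down to $\{0\}$. So there are at most $(d+1)(2|\mathcal A|)^d$ such flags, and (8) can be written down in time $s^{O(N)}$. Linear programming takes polynomial time [14]. $\square$

This completes the proof of Theorem 1.

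## 4 Discussion and concluding remarks

Theorem 1 limits the possible answers to the question of [19]. No necessary and sufficient condition for classifiability can be tested in polynomial time. Unless NP = EXPTIME, neither classifiability nor its failure always has a certificate that can be checked in time polynomial in $s$. This applies equally to decompositions and to forbidden configurations. For the minimal number of hidden nodes, even deciding whether it is finite is EXPTIME-complete.

The hard instances are as close to 2-LPs as the architecture allows. An intersection $V_1\cap V_2$ is classified by a three-layered perceptron with two nodes in its second hidden layer. With only one such node, the subset is always in $C_2$.

The constant $1/20$ is unlikely to be optimal, and Theorem 1(ii) gives no lower bound in small dimensions. We also proved the fixed-dimension lower bound only for subsets given by networks. For lists of boxes, our hardness proof needs the dimension to grow.

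## Appendix

**Proof of Lemma 1** Let $F\in\mathcal F_N$ classify $V(\mathcal G)$ almost everywhere. Outside finitely many hyperplanes $h_j=0$ we can write
$$F=\alpha_0+\sum_j\alpha_j\operatorname{sgn}h_j,$$
where each $h_j$ is affine with gradient $a_j\ne0$. Let $B_j\subseteq\{1,\dots,5\}$ be the set of blocks in which $a_j$ has a nonzero entry.

For each block $b$ and address $u$, choose a vector $v(b,u)\in\mathbb R^N$, supported in block $b$, that points from $\bar u$ into the interior of $Q^+(u)$. Choose it so that $a_j\cdot v(b,u)\ne0$ whenever $b\in B_j$. These choices are made once, for all constraints.

Fix $g$, let $\bar g$ be the centre of $Q_g$, and let $\pi$ be a permutation of $\{1,\dots,5\}$. For $\xi\in\{-1,1\}^5$ and small $\varepsilon>0$, the point
$$x=\bar g+\sum_b\varepsilon^{\pi(b)}\xi_b\,v(b,u^b)$$
lies in the interior of $\prod_bQ^{\xi_b}(u^b)$. If $h_j(\bar g)\ne0$, then $h_j(x)$ has the sign of $h_j(\bar g)$. Otherwise its sign is $\xi_b\operatorname{sgn}(a_j\cdot v(b,u^b))$, where $b$ minimizes $\pi$ on $B_j$.

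In particular no $h_j$ vanishes at $x$. Both $F$ and membership of $V(\mathcal G)$ are therefore constant near $x$. It follows that $F(x)\ge0$ exactly when $100A_1+10A_2+\delta A_3>0$.

The description of the signs also shows that $F(x)$ is an affine function of $\xi$. Its constant term is $\alpha_0+\sum_j\alpha_j\operatorname{sgn}h_j(\bar g)$, with $\operatorname{sgn}0=0$, and does not depend on $\pi$. The coefficient of $\xi_b$ is
$$\sum\alpha_j\operatorname{sgn}\bigl(a_j\cdot v(b,u^b)\bigr),$$
summed over those $j$ for which $h_j(\bar g)=0$ and $b$ minimizes $\pi$ on $B_j$.

For $\Lambda$ take $\pi(1)=5$ and $\pi(2)=4$. The coefficient of $\xi_1$ then involves only those $j$ with $B_j=\{1\}$, so it depends on $g$ only through $u^1$. That of $\xi_2$ involves only those with $2\in B_j\subseteq\{1,2\}$, so it depends only on $(u^1,u^2)$. For $\Lambda'$ take $\pi(3)=5$. The coefficient of $\xi_3$ then depends only on $u^3$. These three coefficients define $q$, $p$ and $z$. $\square$

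**Proof of Lemma 2** Take a large integer $K$. For $j=1,\dots,K$ put
$$h_j(x)=\sum_{i=0}^k(-1)^{u_i}j^i(x_i-\bar u_i).$$
Let $\theta_j$ equal $\operatorname{sgn}h_j$ where $h_j\ne0$, and $(-1)^{u_0}$ where $h_j=0$. Then $\theta_j\in\mathcal F_{k+1}$. We have $\pm h_j>0$ on $Q^\pm(u)\setminus\{\bar u\}$, and $\sigma_0(\bar u)=(-1)^{u_0}$. Hence $\theta_j=\pm1$ on all of $Q^\pm(u)$, and the same holds for the average $\theta$ of the $\theta_j$.

Let $Z$ be the union of the closures of the cubes $Q(v)$, $v\ne u$. By the Vandermonde determinant, any $k+1$ of the $h_j$ have $\bar u$ as their only common zero. Since $Z$ is compact and misses $\bar u$, there is a $\gamma>0$ such that at each point of $Z$ at most $k$ of the numbers $|h_j|$ are less than $\gamma$.

Define a continuous function $\psi$ on $Z\cup\overline{Q(u)}$ by $\psi=0$ on $\overline{Q(u)}$ and
$$\psi=\frac1K\sum_j\max\bigl(-1,\min(1,h_j/\gamma)\bigr)\quad\text{on }Z.$$
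Then $|\theta-\psi|\le k/K$ on $Z$. By Proposition 1, some $G\in\mathcal F_{k+1}$ is within $\varepsilon/2$ of $\psi$. If $K>2k/\varepsilon$, then $\phi_u=\theta-G$ has the required properties. $\square$

**Proof of Lemma 3** If $Z$ is a trap and $u$ maximizes $y$ on $Z$, then some rule $(u;v,w)$ violates the inequality.

If there is no trap, we can successively choose atoms $u_1,u_2,\dots$, exhausting all atoms, so that $u_i$ has no rule with both $v$ and $w$ outside $\{u_1,\dots,u_{i-1}\}$. Put $y(u_i)=2^{-i}$. In each rule $(u_i;v,w)$, one of $y(v),y(w)$ is at least $2y(u_i)$ and the other is positive. $\square$

**Proof of Lemma 4** First consider the points outside all cubes $Q_g$. Those with an inadmissible coordinate form a union of $O(L+k)$ boxes. Violations of the label equations in (6) are described by $O(L^2)$ boxes.

For a fixed family, each index equation in (6) has the form $y=x+d$ with $0\le d<2^k$, after interchanging the two indices if necessary. Write $x_i,y_i,d_i$ for the binary digits, least significant first. Put $r_i=(x_i+y_i+d_i)\bmod2$ for $1\le i\le k$, and $r_{k+1}=0$. The equation holds exactly when
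$$r_1=0\quad\text{and}\quad r_{i+1}=\lfloor(x_i+d_i+r_i)/2\rfloor\quad(1\le i\le k).$$
Each condition involves at most four digits of $x$ and $y$. So the violations, over all families, are described by $O(Lk)$ boxes. The union of the boxes listed so far is the complement of $\bigcup_gQ_g$.

Next fix a family and a vector $\xi\in\{-1,1\}^5$. This confines each coordinate $x^b_0$ to a unit interval. Let $\Pi_0$ be the statement $100A_1+10A_2+\delta A_3<0$, whose truth value is now fixed. Let $\Pi_b$ state that either $D_b<0$, or $D_b=0$ and $\Pi_{b-1}$ holds. On a cube $Q_g$, the inequality $H_{\kappa,\delta}<0$ is equivalent to $\Pi_5$.

For an admissible coordinate with $i\ge1$, the condition $\sigma_i(x^b)=1$ is equivalent to $x^b_i\in[1,4)$. Call this interval condition $J_{b,i}$. Then
$$\Pi_b=\begin{cases}J_{b,1}\wedge\dots\wedge J_{b,k}\wedge\Pi_{b-1}&\text{if }\xi_b=1,\\J_{b,1}\vee\dots\vee J_{b,k}\vee\Pi_{b-1}&\text{if }\xi_b=-1.\end{cases}$$
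So $\Pi_5$ expands into at most $5k+1$ boxes. Taken over all families and all $\xi$, these $O(Lk)$ boxes meet $\bigcup_gQ_g$ exactly in its part outside $V$. Their other points lie in $V^*$ in any case. $\square$

**Proof of Lemma 5** Put $S=T+3$. Record a configuration as the contents of cells $0,\dots,S-1$, with the state attached to the scanned cell. Let $\Sigma$ be the resulting alphabet, and let halted configurations repeat forever. Concatenate all configurations into a sequence $\omega_0,\omega_1,\dots$

Cells $0$ and $S-1$ are always blank and never scanned. Hence a fixed function $f\colon\Sigma^3\to\Sigma$ satisfies
$$\omega_t=f(\omega_{t-S-1},\omega_{t-S},\omega_{t-S+1})\qquad(t\ge S+1).$$
The word is accepted exactly when $\omega_{TS+1}$ equals a fixed symbol $a_{\rm acc}$.

Let $\Gamma=\Sigma\cup\Sigma^2$ and $\top=(a_{\rm acc},TS+1)$. With $a,b,c$ ranging over $\Sigma$, take the rules
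$$\begin{aligned}
&\bigl((\omega_0,0);\top,\top\bigr),\\
&\bigl((\omega_t,t);(\omega_{t-1},t-1),(\omega_{t-1},t-1)\bigr),&&1\le t\le S,\\
&\bigl((ab,t);(a,t),(b,t+1)\bigr),&&0\le t\le R-2,\\
&\bigl((f(a,b,c),t);(ab,t-S-1),(c,t-S+1)\bigr),&&S+1\le t\le R-1.
\end{aligned}$$
Since $\omega_{m+1},\dots,\omega_S$ are blank, $O(m)$ schemes suffice.

Call $(a,t)$ true if $\omega_t=a$. Call $(ab,t)$ true if $t\le R-2$ and $\omega_t\omega_{t+1}=ab$. If the word is accepted, then $\top$ is true and the true atoms form a trap.

Conversely, give $(a,t)$ the rank $t$ and $(ab,t)$ the rank $t+3/2$. In every rule $(u;v,w)$ except the first, $v$ and $w$ have lower rank than $u$, and $u$ is true if they are. In the first rule $u$ is true. By induction on rank, all atoms of a trap are true. An atom of least rank in the trap must use the first rule. So $\top$ belongs to the trap, and the word is accepted. $\square$

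**Proof of Lemma 6** *Necessity.* Let $F$ classify $V$. After adding a constant and scaling, we have $\chi F\ge1$. Homogenize $F$ as
$$F(x)=\sum_j\bigl(\alpha_j\operatorname{sgn}h_j(x)+\beta_j\mathbf 1[h_j(x)=0]\bigr),$$
with linear forms $h_j$, the zero form being allowed. For a flat $X$ and a step $P$ from $X$, put
$$e(X)=\sum_{j:\,h_j|_X=0}\beta_j,\qquad c(P)=\sum_{j:\,h_j|_X=0}\alpha_j\operatorname{sgn}h_j(P).$$
At the point (7), $F$ equals $e(X_r)+\sum_ic(P_i)$. Rescaling that point to $x_d=1$ gives (8). If $X_r=\mathbb R^d$, the point avoids the kernels of all nonzero $h_j$ and of all forms in $\mathcal A$. In that case, classification almost everywhere suffices.

*Sufficiency.* Let $\mathcal H$ be the uniform closure of the span of the functions $\Theta\circ h$, with $h$ a linear form on $\mathbb R^d$. It contains the constants, $\operatorname{sgn}h$ and $\mathbf 1[h=0]$. We first identify two further kinds of members.

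(a) Let $X$ be a subspace of codimension $j\ge1$. Average $\mathbf 1[h=0]$ over $K$ forms vanishing on $X$, any $j$ of which are independent. The result is $1$ on $X$ and less than $j/K$ elsewhere, so $\mathbf 1_X\in\mathcal H$. Let $\langle x\rangle$ be the smallest flat containing $x$. By induction on the dimension of the flat $X$, the indicator of $\{x\mid\langle x\rangle=X\}$ lies in $\mathcal H$. Hence so does $x\mapsto e(\langle x\rangle)$.

(b) Call a function *$X$-regular* if it is odd, continuous outside $X$, and invariant under positive scaling and under translation by $X$. Such functions vanish on $X$ and correspond to the odd continuous functions on the unit sphere $\mathbb S$ of $X^\perp$. They lie in $\mathcal H$. This is a classical property of hemispheres, of which we include a proof.

For a standard Gaussian vector $g$ in $X^\perp$, a vector $v\in X^\perp$ and $x\in\mathbb S$, we have
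$$\mathbb E\operatorname{sgn}\bigl((g+tv)\cdot x\bigr)=\operatorname{erf}\bigl(t\,v\cdot x/\sqrt2\bigr).$$
By Proposition 3, this function on $\mathbb S$ lies in the closed span of the functions $\operatorname{sgn}(a\cdot x)$, $a\in X^\perp$. All odd Taylor coefficients of $\operatorname{erf}$ are nonzero. Differentiation at $t=0$ therefore puts $(v\cdot x)^j$ in the same closed span for every odd $j$. These powers span the odd polynomials, which are dense among the odd continuous functions on $\mathbb S$.

Now take a solution of (8), with unknowns that do not occur set to zero. Let $I_X(x)$ be the convex hull of the sums $\sum_ic(P_i)$ over all flags from $X$ that lead to $x$. Note that $I_X(-x)=-I_X(x)$.

At least one such flag exists. Indeed, consider the closure of the set of points that have the same signs as $x$ on $\mathcal A_X$. It is a polyhedral cone with smallest face $X$. Along a maximal chain of its faces the spans are flats, and the steps containing the relative interiors of the successive faces form a flag leading to $x$. Every flag from $X$ leading to $x$ ends in the smallest flat containing $X$ and $x$.

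We construct $X$-regular functions $\psi_X$, by downward induction on the dimension of the flat $X$, such that
$$G_X(x):=\sum_{Y\supseteq X}\psi_Y(x)\in I_X(x)\quad\text{for all }x.\tag{9}$$
For $x\in X$ this holds automatically, because of the empty flag. In particular we can start with $\psi_{\mathbb R^d}=0$, and for other $X$ it suffices to obtain (9) on the unit sphere $\mathbb S$ of $X^\perp$. Put $G=\sum_{Y\supsetneq X}\psi_Y$.

For $z\in\mathbb S$ choose a flag from $X$ leading to $z$, with sum $c_z$ and end $Y\supsetneq X$. Let $O_z$ be the open neighbourhood of $z$ in $\mathbb S$ on which all forms in $\mathcal A_X\setminus\mathcal A_Y$ have the same signs as at $z$. For $x\in O_z$, the chosen flag followed by any flag from $Y$ leading to $x$ is a flag from $X$ leading to $x$. By the induction hypothesis,
$$c_z+G_Y(x)\in I_X(x)\qquad(x\in O_z).$$

A flat that contains $X$ but not $Y$ lies in the kernel of a form in $\mathcal A_X\setminus\mathcal A_Y$, and so misses $O_z$. Thus $c_z+G_Y-G$ is continuous on $O_z$. Combine these functions by a partition of unity. Since $I_X(x)$ is convex, we obtain a continuous $\psi$ on $\mathbb S$ with $G(x)+\psi(x)\in I_X(x)$. As $G$ is odd, $\psi_X(x)=\frac12(\psi(x)-\psi(-x))$ has the same property. This proves (9).

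By (a) and (b), the function $\Phi(x)=e(\langle x\rangle)+G_{\{0\}}(x)$ lies in $\mathcal H$. By (8) and (9), $\chi\Phi\ge1$ on $\mathbb R^N$. A finite combination of functions $\Theta\circ h$ within $1/2$ of $\Phi$ therefore gives a 2-LP that classifies $V$. If only the inequalities with $X_r=\mathbb R^d$ hold, the same argument applies at all points outside the kernels of the forms in $\mathcal A$, and gives $V\in\hat C_2$. $\square$
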